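# The size of the Lasso model is asymptotically normal for well-conditioned designs and generic noise levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellec and Zhang used their Second Order Stein formula to bound the variance of the number of variables selected by the Lasso under Gaussian noise. We find the limit law of this number for deterministic correlated designs with $p$ columns.

Suppose that the Lasso selects at most $m$ variables with high probability and that the sparse eigenvalues of order $3m$ are bounded above and below. Suppose also that $\log p=m^{o(1)}$ and that the variances of the selection indicators sum to $m^{1-o(1)}$. Then the model size is asymptotically normal for every noise level in $[\sigma_0,2\sigma_0]$ outside a set of polynomially small measure. The exceptional set cannot be removed, even for condition numbers arbitrarily close to one.

We also prove a lower bound on the variance. If the restricted isometry constant tends to zero fast enough, there are no exceptional noise levels, and the false discovery proportion is also asymptotically normal under a similar non-degeneracy condition. The main tool is a dimension-free regularity estimate for the derivative of the Lasso fit along a line.

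## 1. Introduction

### 1.1. The size of the selected model

Let $y=\mu+\sigma Z$ with $Z\sim N(0,I_n)$. Let $X\in\mathbb R^{n\times p}$ be deterministic, with unit-norm columns $x_1,\dots,x_p$. For $\lambda>0$, the Lasso and its support are
$$\hat\beta(y)=\arg\min_b\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1,\qquad \hat S=\{j:\hat\beta_j\ne0\}.$$
The integer $|\hat S|$ is the divergence of the fit $\hat\mu=X\hat\beta$ [19, 15]. It is therefore the estimate of degrees of freedom used in Stein's Unbiased Risk Estimate and in information criteria.

Write $\pi_j=\mathbb P(j\in\hat S)$ and
$$U=\sum_{j=1}^p\pi_j(1-\pi_j).$$
For an orthonormal design, $|\hat S|$ is a sum of independent indicators with variance $U$, so it is asymptotically normal once $U\to\infty$. We ask what remains of this when the columns are correlated.

### 1.2. Related work

Zhang and Huang [17] bounded $|\hat S|$ under the sparse Riesz condition. Bellec and Zhang [1, Section 3.4] proved, for designs in general position, that
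$$\operatorname{Var}|\hat S|\le 3k+4k\log\{ep/(k\vee1)\},\qquad k=\mathbb E|\hat S|.\tag{1.1}$$
For Gaussian random designs, the first order limit of $|\hat S|/n$ is identified in [10, 3], and that of the false discovery proportion in [14]. Luo, Fithian and Lei [8] bound the variance of an estimator of the false discovery rate of the Lasso for fixed block-orthogonal designs. None of these works gives a limit law for the fluctuations of $|\hat S|$.

The closest central limit theorem we know is that of Goldstein, Nourdin and Peccati [7] for conic intrinsic volumes. It covers the dimension of the face of a polyhedral cone onto which a centered Gaussian vector projects. It rests on a chi-square mixture representation, which is not available with a signal or a penalty.

Second order Poincaré inequalities [4] need two derivatives, whereas $|\hat S|$ is discontinuous. The normal approximations of [2] concern $Z^\top f-\operatorname{div}f$, and not the divergence alone.

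### 1.3. Motivations

A variance bound leads to intervals for $\mathbb E|\hat S|$ through Chebyshev's inequality. A limit law allows normal quantiles instead. It also tells us whether model selection is an accumulation of many small effects, or is driven by a few variables.

The second possibility does occur. One column whose correlation with every other column is of order $p^{-1/2}$ can move $|\hat S|$ by order $\sqrt p$. If the coefficient of that column is near zero, the kink of soft thresholding survives in the limit law. No fixed bound on the condition number excludes this.

However, by the Second Order Stein formula, the smoothed gradient of $|\hat S|$ in $y$ is proportional to the derivative of the smoothed fit in $\sigma$. Informally, a variable with a large effect on $|\hat S|$ must move quickly as $\sigma$ varies, so it should rarely be found at its kink. To make this precise we must rule out rapid oscillation of the solution along a line, uniformly in the dimension.

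### 1.4. Contributions

Let $L=\log(ep)$. Suppose that the sparse eigenvalues of order $3m$ lie in $[1/K,K]$ and that $|\hat S|\le m$ with high probability (Assumption 3.1). Our central result is that
$$W_2^2\bigg(\frac{|\hat S|-\mathbb E|\hat S|}{\operatorname{sd}|\hat S|},\,N(0,1)\bigg)\le C_K\,L^5\Big(\frac mU\Big)^6m^{-1/(512K)}$$
for all $\sigma\in[\sigma_0,2\sigma_0]$ outside a set of measure at most $\sigma_0m^{-1/(512K)}$. The design need not be random, incoherent or nearly orthogonal.

- Sections 2.1 and 2.2 reduce the normal approximation of a divergence to the concentration of one norm.
- Section 2.3 proves the regularity estimate.
- Sections 3.1 and 3.2 give the central limit theorem, a variance lower bound, and deterministic sufficient conditions for both $p\le n$ and $p>n$.
- Section 3.3 treats every noise level, and false discoveries, under restricted isometry.
- Section 3.4 shows that the restrictions on $\sigma$ and on the statistic are needed.

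The exponents are small and have not been optimized. We do not locate the exceptional set, and we do not estimate the variance from data.

Several devices are borrowed. Martingale embeddings are a known route to Wasserstein bounds [5]. The iteration in Section 2.3 is a form of hole-filling [16]. Averaging over a parameter to obtain concentration is familiar from spin glasses [6].

### 1.5. Notation

The projection onto the span of the columns $X_S$ is $P_S$, and $X_S^+=(X_S^\top X_S)^{-1}X_S^\top$. The Jacobian of $f$ is $J_f=(\partial_lf_i)_{i,l}$. The quadratic Wasserstein distance is $W_2$, and
$$\mathcal W(Y)=W_2\big(Y,\ N(\mathbb EY,\operatorname{Var}Y)\big).$$
The triangle inequality gives $|\mathcal W(Y)-\mathcal W(Y')|\le2\|Y-Y'\|_{L_2}$. Unless stated otherwise, $C$, $c$ and the constants in $\lesssim$ depend only on $K$.

Put $r(y)=y-\hat\mu(y)$ and $g(y)=X^\top r(y)$. We assume throughout that $X$ is in *general position*: for each $y$, the columns with $|g_j(y)|=\lambda$ are linearly independent. This holds when $X$ has full column rank, and almost surely for normalized Gaussian designs with $n\ge2$. The Lasso is then unique. It is characterized by the KKT conditions
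$$\|g\|_\infty\le\lambda,\qquad g_j=\lambda\operatorname{sgn}\hat\beta_j\ \text{ for }j\in\hat S.$$

## 2. Mathematical results

### 2.1. A covariance formula for the divergence

For Lipschitz $f:\mathbb R^n\to\mathbb R^n$, let $\delta f=Z^\top f(Z)-\operatorname{div}f(Z)$. We use two results of [1, Section 2]. For Lipschitz $f,\phi$ and any fixed matrix $M$,
$$\mathbb E[\delta f\,\delta\phi]=\mathbb E[f^\top\phi+\operatorname{tr}(J_fJ_\phi)],\tag{2.1}$$
$$\operatorname{Var}(\operatorname{div}f)\le\mathbb E\|J_f-M\|_F^2+\mathbb E\|(J_f-M)^\top Z\|^2.\tag{2.2}$$
The first is the bilinear Second Order Stein formula. The second is their variance bound applied to $f(z)-Mz$.

**Lemma 2.1.** *For Lipschitz $f$ and $\phi$,*
$$\operatorname{Cov}(\operatorname{div}f,\delta\phi)=\mathbb E[\phi^\top J_f^\top Z-\operatorname{tr}(J_fJ_\phi)].$$

*Proof.* Gaussian integration by parts gives $\mathbb E[(Z^\top f)\,\delta\phi]=\mathbb E[\phi^\top(f+J_f^\top Z)]$. Subtract (2.1). ∎

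### 2.2. Normal approximation of a divergence

For Lipschitz $f$, for $t\ge0$ and for $\tau>0$, define
$$H(u,\tau)=\mathbb E[J_f(u+\tau Z)^\top Z],\qquad A_{t,\tau}=\|H(u_t,\tau)\|,$$
where $u_t\sim N(\mu,tI_n)$ is independent of $Z$.

**Proposition 2.2.** *Let $y\sim N(\mu,\sigma^2I_n)$ and $0<v\le\sigma^2$. With $\tau=\sqrt{\sigma^2-t}$,*
$$\mathcal W(\operatorname{div}f(y))^2\le2R(v)+3\int_0^{\sigma^2-v}\operatorname{sd}(A_{t,\tau})\,(\mathbb EA_{t,\tau}^2)^{1/2}\,\frac{dt}{\tau^2},$$
*where $R(v)=\mathbb E\operatorname{Var}[\operatorname{div}f(u+\sqrt vZ)\mid u]$ and $u=u_{\sigma^2-v}$.*

*Proof.* Write $y=\mu+B_{\sigma^2}$ for a Brownian motion $B$. Let $M_t$ be the centered Doob martingale of $\operatorname{div}f(y)$. Apply Lemma 2.1 to $z\mapsto f(u+\tau z)/\tau$ and to constant $\phi$. This gives
$$\nabla_u\mathbb E\operatorname{div}f(u+\tau Z)=\tau^{-1}\mathbb E[Z\operatorname{div}f(u+\tau Z)]=\tau^{-1}H(u,\tau).$$
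By Itô's formula, the total quadratic variation of $M$ is
$$T=\int_0^{\sigma^2}\|H(\mu+B_t,\tau)\|^2\,\tau^{-2}\,dt.$$

By the Dambis–Dubins–Schwarz theorem [13, Chapter V], on an enlarged space $M_{\sigma^2}=B'_T$. Here $B'$ is a real Brownian motion in a filtration for which $T$ is a stopping time. Since $\mathbb ET=\operatorname{Var}(\operatorname{div}f(y))$,
$$\mathcal W(\operatorname{div}f(y))^2\le\mathbb E(B'_T-B'_{\mathbb ET})^2=\mathbb E|T-\mathbb ET|.$$
The part of $T$ from $t>\sigma^2-v$ is nonnegative and has mean $R(v)$. For the remaining part, use $\mathbb E|A^2-\mathbb EA^2|\le3\operatorname{sd}(A)(\mathbb EA^2)^{1/2}$. ∎

### 2.3. Regularity of the Lasso along a line

We need three standard consequences of the KKT conditions. The symbol $\Delta$ denotes an increment between two responses.

- **(F1)** $\Delta r^\top\Delta\hat\mu=\Delta g^\top\Delta\hat\beta\ge0$. Hence $\|\Delta\hat\mu\|^2\le\Delta y^\top\Delta\hat\mu$ and $\|\Delta r\|^2\le\Delta y^\top\Delta r$. In particular, $\hat\mu$ and $r$ are 1-Lipschitz.
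- **(F2)** The responses giving a sign vector $s$ with support $S$ form a convex set. On this set, $\hat\beta_S=X_S^+y-\lambda(X_S^\top X_S)^{-1}s_S$.
- **(F3)** Let $\hat\beta_j(y)\neq0$, and let $b$ be zero or have the sign of $\hat\beta_j(y)$. Adding $(b-\hat\beta_j(y))x_j$ to $y$ changes $\hat\beta_j$ to $b$. It leaves $r$ and the other coefficients unchanged.

Property (F3) holds because the residual, and hence the KKT conditions, are unaffected; compare the parametrization in [18].

Let $K\ge1$ and let $m\in\{1,\dots,p\}$. The sparse Riesz condition is
$$K^{-1}\|b\|^2\le\|Xb\|^2\le K\|b\|^2\quad\text{whenever }\|b\|_0\le3m.\tag{2.3}$$

**Theorem 2.3.** *Assume (2.3). Let $y(t)=y_0+ta$ for $t\in[0,1]$, and cut $[0,1]$ into $2^l$ intervals of length $h=2^{-l}$. Suppose that $|\hat S(y(t))|\le m$ at their endpoints. Let $\Delta_I\hat\mu$ be the increment of the fit over an interval $I$. Then*
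$$\sum_I\int_I\Big\|P_{\hat S(y(t))}a-\frac{\Delta_I\hat\mu}{h}\Big\|^2dt\le4K\,h^{1/(8K)}\,\|P_{T_0}a\|^2,$$
*where $T_0=\hat S(y(0))\cup\hat S(y(1))$.*

The bound involves neither the dimension nor the number of knots, which can be exponential for general designs [9].

*Proof.* **Step 1: oscillation is controlled by sign changes.** For an interval $I$, let
$$e(I)=\int_I\big\|P_{\hat S(y(t))}a-\Delta_I\hat\mu/|I|\big\|^2dt.$$
By (F2), the fit has derivative $P_{\hat S}a$ except at finitely many points. Since $\|P_{\hat S}a\|^2=a^\top P_{\hat S}a$,
$$e(I)=a^\top\Delta_I\hat\mu-\frac{\|\Delta_I\hat\mu\|^2}{|I|}=\frac{\Delta_Ig^\top\Delta_I\hat\beta}{|I|}.\tag{2.4}$$

Put $\nu=\hat\beta+g$. For $s=\pm1$, we have $s\hat\beta_j>0$ if and only if $s\nu_j>\lambda$. Say that $(j,s)$ *switches* on $I$ if this inequality holds at exactly one endpoint of $I$. Define
$$\chi(I)=\frac1{|I|}\sum_{(j,s)\text{ switches on }I}(\Delta_I\nu_j)^2.$$
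If $\operatorname{sgn}\hat\beta_j$ is the same at both endpoints, then $\Delta_Ig_j\,\Delta_I\hat\beta_j=0$. In all cases this product is at most $(\Delta_I\nu_j)^2/4$. So (2.4) gives
$$e(I)\le\chi(I)/4.\tag{2.5}$$

**Step 2: halving an interval.** Let $I$ be a dyadic interval of length at least $2h$, with halves $I_1,I_2$. Put
$$b=\Delta_{I_1}\hat\beta-\Delta_{I_2}\hat\beta,\qquad w=\Delta_{I_1}\nu-\Delta_{I_2}\nu.$$
Let $T$ be the union of the supports at the three endpoints. Then $|T|\le3m$ and $b$ is supported on $T$.

As $y(t)$ is affine, $w_T=(\mathrm{Id}-X_T^\top X_T)b_T$. We have $(1-x)^2\le Kx$ for $x\in[1/K,K]$. Together with the first equality in (2.4), this gives
$$\frac{\|w_T\|^2}{|I|}\le\frac{K\|Xb\|^2}{|I|}=K\{e(I)-e(I_1)-e(I_2)\}.\tag{2.6}$$

Now fix $(j,s)$ and write $d_i=\Delta_{I_i}\nu_j$ and $d=d_1+d_2$. If the pair contributes to $\chi(I_1)+\chi(I_2)$, then $j\in T$ and there are two cases.

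- The pair switches on exactly one half. Then it switches on $I$, and $2d_i^2=(d\pm w_j)^2/2\le\frac34d^2+\frac32w_j^2$.
- The pair switches on both halves. Then $\nu_j$ crosses a level and comes back. So $d_1d_2<0$ and $2(d_1^2+d_2^2)\le2w_j^2$.

Summing over $j$ and both signs, and using (2.6),
$$\chi(I_1)+\chi(I_2)\le\tfrac34\chi(I)+4K\{e(I)-e(I_1)-e(I_2)\}.\tag{2.7}$$

**Step 3: iteration.** Let $e_i$ and $\chi_i$ be the sums of $e$ and $\chi$ over the dyadic intervals of length $2^{-i}$. Put $Y_i=\chi_i+4Ke_i$. By (2.5), $Y_i\le2K\chi_i$. By (2.7), for $i<l$,
$$Y_{i+1}\le Y_i-\chi_i/4\le\{1-1/(8K)\}\,Y_i.$$
Therefore $e_l\le Y_l/(4K)\le h^{1/(8K)}\chi_0/2$.

It remains to bound $\chi_0$. Over $[0,1]$,
$$\Delta\nu_{T_0}=X_{T_0}^\top a+(\mathrm{Id}-X_{T_0}^\top X_{T_0})\Delta\hat\beta_{T_0}.$$
By (F1), $\|\Delta\hat\mu\|\le\|P_{T_0}a\|$, so each term has norm at most $\sqrt K\|P_{T_0}a\|$. Thus $\chi_0\le2\|\Delta\nu_{T_0}\|^2\le8K\|P_{T_0}a\|^2$. ∎

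## 3. Statistical applications

### 3.1. Normal approximation of the model size

Fix $X$, $\mu$ and $\lambda$, and let $\sigma$ range over $[\sigma_0,2\sigma_0]$. Probabilities, and quantities such as $U$ and $\mathcal W$, refer to the noise level $\sigma$.

**Assumption 3.1.** Condition (2.3) holds, and $\mathbb P(|\hat S|>m)\le p^{-4}$ for every $\sigma\in[\sigma_0,2\sigma_0]$.

*Remark 3.1.* The tail condition is void when $m=p$. It also follows from a bound on the mean. If $\gamma\in(0,1)$, $m\ge p^\gamma$ and $\mathbb E|\hat S|\le(1-\gamma)m$, then it holds for $p\ge p_0(\gamma)$. This is proved in Appendix D.

**Theorem 3.1.** *Under Assumption 3.1,*
$$\frac1{\sigma_0}\int_{\sigma_0}^{2\sigma_0}\mathcal W(|\hat S|)^2\,d\sigma\lesssim L^2m^{1-1/(256K)}.$$

The proof is in Appendix B. To deduce a central limit theorem, we need the variance to be of larger order than this error.

### 3.2. A variance lower bound and the central limit theorem

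For weights $\omega\in[-1,1]^p$, let
$$N_\omega=\sum_{j\in\hat S}\omega_j,\qquad U_\omega=\sum_j\omega_j^2\pi_j(1-\pi_j).$$
The next result, proved in Appendix C, limits the cancellation that competition between variables can cause.

**Theorem 3.2.** *Under Assumption 3.1, for every $\sigma\in[\sigma_0,2\sigma_0]$ and every $\omega\in[-1,1]^p$,*
$$1+\operatorname{Var}N_\omega\gtrsim\frac m{L^3}\Big(\frac{U_\omega}m\Big)^6.$$

In particular, if $U\asymp m$, then (1.1) is sharp up to powers of $L$ and an additive constant. Let $N^*=(|\hat S|-\mathbb E|\hat S|)/\operatorname{sd}|\hat S|$.

**Corollary 3.3.** *Let $\alpha=1/(512K)$. Under Assumption 3.1, for all $\sigma\in[\sigma_0,2\sigma_0]$ outside a set of measure at most $\sigma_0m^{-\alpha}$,*
$$W_2^2(N^*,N(0,1))\lesssim L^5(m/U)^6m^{-\alpha}.$$

*Proof.* By Theorem 3.1 and Markov's inequality, $\mathcal W(|\hat S|)^2\lesssim L^2m^{1-\alpha}$ outside such a set. If $mL^{-3}(U/m)^6$ exceeds a large constant, divide by the variance and apply Theorem 3.2. Otherwise the claimed bound exceeds a positive constant, and $W_2^2(N^*,N(0,1))\le2$ suffices. ∎

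When this bound tends to zero, Chebyshev's factor can be replaced by a normal quantile in intervals for $\mathbb E|\hat S|$ based on (1.1).

When $\lambda$ is of the order of $\sigma$, all the hypotheses can be put in deterministic form.

**Corollary 3.4.** *Let $A\ge1$, and suppose that one of the following holds.*

*(a) All eigenvalues of $X^\top X$ lie in $[1/K,K]$. The mean is $\mu=X\beta$, where at least $p/A$ coefficients of $\beta$ are zero. The penalty satisfies $\sigma_0/A\le\lambda\le A\sigma_0$.*

*(b) Condition (2.3) holds with $m\le p/2$, and $\sqrt{K/m}\,(\|\mu\|+4\sigma_0\sqrt p)\le\lambda\le A\sigma_0$.*

*Then there is $C=C(K,A)$ such that $W_2^2(N^*,N(0,1))\le CL^5p^{-\alpha}$ for all $\sigma\in[\sigma_0,2\sigma_0]$ outside a set of measure at most $C\sigma_0p^{-\alpha}$.*

Case (a) places no restriction on the nonzero coefficients. Case (b) allows $p>n$, with $m\asymp n\asymp p$, a bounded signal-to-noise ratio, and $\lambda/\sigma_0$ a large constant. The proof is in Appendix D.

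### 3.3. Every noise level, and false discoveries

**Theorem 3.5.** *Suppose that $\|X_T^\top X_T-\mathrm{Id}\|_{\rm op}\le\epsilon\le1/2$ whenever $|T|\le3m$. Suppose that the tail condition of Assumption 3.1 holds. Then, for every $\sigma\in[\sigma_0,2\sigma_0]$ and every $\omega\in[-1,1]^p$,*
$$\mathcal W(N_\omega)^2\le CL^3m\,(\epsilon+m^{-1/8}),$$
*where $C$ is an absolute constant.*

The proof is in Appendix B. Let $\mathcal N$ be the set of null variables, and define
$$\mathrm{FDP}=\frac{|\hat S\cap\mathcal N|}{|\hat S|\vee1},\qquad\theta=\frac{\mathbb E|\hat S\cap\mathcal N|}{\mathbb E|\hat S|},\qquad\omega_j=1_{\{j\in\mathcal N\}}-\theta.$$

**Corollary 3.6.** *Consider a sequence of problems satisfying the hypotheses of Theorem 3.5, with $L^6(m/U_\omega)^6(\epsilon+m^{-1/8})\to0$. Then*
$$\frac{\mathbb E|\hat S|}{\operatorname{sd}N_\omega}\,(\mathrm{FDP}-\theta)\to N(0,1)\quad\text{in distribution.}$$

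*Proof.* We have $\mathbb EN_\omega=0$. By Theorems 3.2 and 3.5, $N_\omega/\operatorname{sd}N_\omega\to N(0,1)$. The hypothesis implies $\mathbb E|\hat S|/L\ge U_\omega/L\to\infty$, so $|\hat S|/\mathbb E|\hat S|\to1$ in probability by (1.1). Finally, $\mathrm{FDP}-\theta=N_\omega/|\hat S|$ when $\hat S\ne\emptyset$. ∎

### 3.4. Non-Gaussian limits

**Proposition 3.7.** *Let $\rho\in(0,1)$ and $\lambda=1$. Each of the following occurs for some sequence of means and square designs, with $p\to\infty$ and all eigenvalues of $X^\top X$ in $[1-\rho,1+\rho]$.*

*(i) At $\sigma=1$ we have $U\asymp p$, and $|\hat S|/\sqrt p$ has a non-degenerate, non-Gaussian limit after centering.*

*(ii) There are deterministic sets $T$ such that, for every fixed $\sigma>0$, $|\hat S\cap T|/\sqrt p$ has a non-degenerate, non-Gaussian limit after centering.*

Part (i) shows that the exceptional set in Corollary 3.3 is needed. Part (ii) shows that the corollary does not extend to counts within a subset. The total size is special because the Jacobian $P_{\hat S}$ is symmetric. The proof is in Appendix E.

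## Appendix A. Preliminaries

The Lasso depends on $y$ only through its projection on the column span of $X$. We may therefore assume $n\le p$. By scaling, we take $\sigma_0=1$. Write
$$\Omega=\{y:|\hat S(y)|\le m\},\qquad\xi_j=x_j^\top Z,\qquad W=\max_j|\xi_j|.$$
Contributions from $\{y\notin\Omega\}$ are bounded by Cauchy–Schwarz, using $\mathbb P(y\notin\Omega)^{1/2}\le p^{-2}$ and $\mathbb E\|Z\|^4\le3p^2$.

**Lemma A.1.** *Fix a set $S'$. For each $S\ne S'$, let $M_S$ be a deterministic matrix with operator norm at most 1 and rank at most $|S\triangle S'|$. Put*
$$\Xi=\max_{S\ne S'}\frac{\|M_SZ\|^2}{|S\triangle S'|}.$$
*Then $\mathbb P(\Xi>8L+x)\le p^{-1}e^{-x/4}$ for $x\ge0$. Consequently, $\mathbb E[\Xi D]\le8L\,\mathbb ED+4$ for every random $D\in[0,p]$. Both statements also hold with $W^2$ in place of $\Xi$.*

*Proof.* At most $p^d$ sets are at distance $d$ from $S'$, and $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$. Hence
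$$\mathbb P(\Xi>t)\le\sum_{d\ge1}(\sqrt2\,p\,e^{-t/4})^d.$$
Take $t=8L+x$ for the first claim, and integrate in $x$ for the second. When $S'=\emptyset$ and $M_S=P_S$, we have $W^2\le\Xi$. ∎

**Lemma A.2.** *Suppose that Assumption 3.1 holds. Let $y$ and $y'$ be isotropic Gaussian vectors with mean $\mu$ and noise levels in $[1,2]$. Suppose that $y-y'\sim N(0,\kappa^2I_n)$ with $0<\kappa\le2$. Then*
$$\mathbb E|\hat S(y)\triangle\hat S(y')|\lesssim\kappa^{2/3}mL+1.$$

*Proof.* Put $\rho=\kappa^{2/3}$ and $E_{j,s}=\{y:s\hat\beta_j(y)>0\}$. Write $y=\mu+\sigma Z$. By (F3), $s\hat\beta_j(y)>\rho$ if and only if $y-\rho sx_j\in E_{j,s}$. A Gaussian change of measure gives
$$\mathbb P(0<s\hat\beta_j\le\rho)=\mathbb E\Big[1_{E_{j,s}}(y)\big(1-e^{-\rho s\xi_j/\sigma-\rho^2/(2\sigma^2)}\big)\Big]\le\rho\,\mathbb E[1_{E_{j,s}}(y)(W+1)].$$
Summing over $(j,s)$ gives $\mathbb E\#\{j:0<|\hat\beta_j|\le\rho\}\lesssim\rho m\sqrt L$. The same bound holds at $y'$.

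Every other index in the symmetric difference has $|\Delta\hat\beta_j|>\rho$. If $y,y'\in\Omega$, then (2.3) and (F1) give
$$K^{-1}\|\Delta\hat\beta\|^2\le\Delta y^\top X\Delta\hat\beta\le\sqrt{2m}\,\|X^\top\Delta y\|_\infty\|\Delta\hat\beta\|.$$
So the expected number of these indices is $\lesssim\kappa^2mL/\rho^2+1$. ∎

**Lemma A.3.** *Assume (2.3). Let $\eta>0$, $s=\pm1$ and $y'=y+K\eta sx_j$. Suppose that $y,y'\in\Omega$, that $\hat\beta_j(y)=0$ and that $sg_j(y)>\lambda-\eta$. Then $s\hat\beta_j(y')>0$.*

*Proof.* If $s\hat\beta_j(y')<0$, then (F3) gives $s\hat\beta_j(y)<0$, a contradiction.

Suppose that $\hat\beta_j(y')=0$. Then $\Delta r=Xb$ for a vector with $\|b\|_0\le2m+1$ and $|b_j|=K\eta$. By (F1) and (2.3),
$$K\eta\,s\Delta g_j=\Delta y^\top\Delta r\ge\|\Delta r\|^2\ge K\eta^2.$$
This gives $sg_j(y')>\lambda$, which is impossible. ∎

**Weighted counts as divergences.** Let $D_\omega=\operatorname{diag}(\omega)$. By (2.3) and (F1), $\hat\beta$ is $\sqrt K$-Lipschitz on $\Omega$, and $XD_\omega\hat\beta$ is $K$-Lipschitz on $\Omega$. By Kirszbraun's theorem, the latter map has a $K$-Lipschitz extension $f$ to $\mathbb R^n$. When $\omega\equiv1$, we take $f=\hat\mu$.

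By (F2), for almost every $y\in\Omega$, the Jacobian of $f$ is
$$J_S=X_S(D_\omega)_{SS}X_S^+,\qquad S=\hat S(y).$$
Its trace is $N_\omega$. Therefore
$$\mathbb E(\operatorname{div}f(y)-N_\omega)^2\lesssim p^{-2}.\tag{A.1}$$
Also $\|J_S\|_{\rm op}\le K$ and $\|J_S^\top Z\|^2\le KmW^2$ for $|S|\le m$. So, whenever $y$ has noise level in $[1,2]$, and however $y$ depends on $Z$,
$$\mathbb E\|J_f(y)^\top Z\|^2\lesssim mL.\tag{A.2}$$

## Appendix B. Proofs of Theorems 3.1 and 3.5

We first show that for $\sigma\in[1,2]$ and $v\in(0,1]$,
$$\mathcal W(N_\omega)^2\lesssim v^{1/3}mL^2+L+\sqrt{mL}\int_0^{\sigma^2-v}\operatorname{sd}(A_{t,\tau})\,\frac{dt}{\tau^2},\qquad\tau^2=\sigma^2-t.\tag{B.1}$$
By Proposition 2.2, (A.1) and (A.2), it suffices to prove $R(v)\lesssim v^{1/3}mL^2+L$.

Let $u=u_{\sigma^2-v}$, and let $Z'$ be a standard normal vector independent of $(u,Z)$. Let $S$ and $S'$ be the supports at $y=u+\sqrt vZ$ and $y'=u+\sqrt vZ'$. Conditionally on $(u,Z')$, apply (2.2) to $z\mapsto f(u+\sqrt vz)/\sqrt v$ with $M=J_f(y')$. The event that $y$ or $y'$ lies outside $\Omega$ contributes $O(1)$.

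On the complementary event, the difference of the Jacobians is $J_S-J_{S'}$. This matrix vanishes on the span of $X_{S\cap S'}$, and on the orthogonal complement of the span of $X_{S\cup S'}$. So it has rank at most $|S\triangle S'|$, and its norm is at most $2K$. As $S'$ is independent of $Z$, Lemmas A.1 and A.2 give
$$R(v)\lesssim L\,\mathbb E|S\triangle S'|+1\lesssim v^{1/3}mL^2+L.$$
This proves (B.1).

To bound $\operatorname{sd}(A_{t,\tau})$, take an interval $[\tau_-,\tau_+]\subset[0,\infty)$ of length $h$ containing $\tau$. Define
$$\bar H(u)=h^{-1}\,\mathbb E[f(u+\tau_+Z)-f(u+\tau_-Z)].$$
This map is $2K/h$-Lipschitz. For $t\le4$, the Gaussian Poincaré inequality therefore gives
$$\operatorname{sd}(A_{t,\tau})\le4K/h+\big(\mathbb E\|H(u_t,\tau)-\bar H(u_t)\|^2\big)^{1/2}.\tag{B.2}$$

*Proof of Theorem 3.1.* Here $f=\hat\mu$ and $J_f=P_{\hat S}$ is symmetric. So $H(u,\tau)$ is the expected derivative of the fit along the line $\tau\mapsto u+\tau Z$.

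Fix $t\in[0,4-v]$, and let
$$I_t=\{\tau\ge0:1\le t+\tau^2\le4\}.$$
This interval has length between $\sqrt v$ and 2. Cut it into $2^l$ equal pieces, where $m^{1/4}/2<2^l\le m^{1/4}$. For each $\tau\in I_t$, define $\bar H$ using the piece that contains $\tau$.

At each endpoint, $u_t+\tau Z$ has noise level in $[1,2]$. So all these points lie in $\Omega$, except with probability at most $2p^{-3}$. When they do, apply Theorem 2.3 with $a=|I_t|Z$, and use $\|P_{T_0}Z\|^2\le2KmW^2$. When they do not, the integral over $I_t$ of the squared difference between the derivative and the difference quotient is at most $2\|Z\|^2$. By Jensen's inequality,
$$\int_{I_t}\mathbb E\|H(u_t,\tau)-\bar H(u_t)\|^2\,d\tau\lesssim m^{1-1/(32K)}L.$$
The pieces have length at least $\sqrt v\,m^{-1/4}$. So (B.2) and Cauchy–Schwarz give
$$\int_{I_t}\operatorname{sd}(A_{t,\tau})\,d\tau\lesssim v^{-1/2}\sqrt{mL}\;m^{-1/(64K)}.$$

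Integrate (B.1) over $\sigma\in[1,2]$. For fixed $t$ we have $\sigma\,d\sigma=\tau\,d\tau$ and $\tau\ge\sqrt v$, so $d\sigma/\tau^2\le d\tau/\sqrt v$. Therefore
$$\int_1^2\mathcal W(|\hat S|)^2\,d\sigma\lesssim mL^2\big(v^{1/3}+v^{-1}m^{-1/(64K)}\big)+L.$$
Choose $v=m^{-3/(256K)}$. ∎

*Proof of Theorem 3.5.* Assumption 3.1 holds with $K=2$. Take $v=m^{-3/8}$ and $h=v/2$. In (B.2), use the interval $[\tau,\tau+h]$ if $\sigma\le3/2$, and $[\tau-h,\tau]$ otherwise. For $\tau'$ in this interval, $u_t+\tau'Z$ has noise level in $[1,2]$.

For $|S|\le m$ we have $\|(X_S^\top X_S)^{-1}-\mathrm{Id}\|_{\rm op}\le2\epsilon$. So both $J_S^\top Z$ and $J_SZ$ lie within $C\epsilon\sqrt m\,W$ of $\sum_{j\in S}\omega_j\xi_jx_j$. Hence, for $|S|,|S'|\le m$,
$$\|J_S^\top Z-J_{S'}Z\|^2\lesssim W^2\big(|S\triangle S'|+\epsilon^2m\big).$$
The vector $\bar H(u)$ is the average over $\tau'$ of $\mathbb E[J_f(u+\tau'Z)Z]$. Jensen's inequality and Lemmas A.1 and A.2 give
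$$\mathbb E\|H(u_t,\tau)-\bar H(u_t)\|^2\lesssim mL^2(h^{2/3}+\epsilon^2)+L.$$
By (B.2), $\operatorname{sd}(A_{t,\tau})\lesssim L\sqrt m\,(\epsilon+m^{-1/8})$. Insert this in (B.1), where $\int dt/\tau^2=\log(\sigma^2/v)\lesssim L$. ∎

## Appendix C. Proof of Theorem 3.2

Only one noise level is involved, so we scale to $\sigma=1$. We may assume $U_\omega\ge C_0\sqrt L$ for a large constant $C_0$, since otherwise the claim is trivial. Note that $U_\omega\le\mathbb E|\hat S|\le2m$. For a small constant $c_0$, set
$$\eta=c_0(U_\omega/m)^2L^{-3/2}.$$
We will apply Lemma 2.1 to a Lipschitz approximation of $XD_\omega\operatorname{sgn}\hat\beta$.

**Step 1: the main term.** Let $Q_j=\mathbb E[\xi_j\operatorname{sgn}\hat\beta_j]$. Condition on the component of $y$ orthogonal to $x_j$. By (F3), the event $\{s\hat\beta_j>0\}$ is then a half-line $\{s\xi_j>b_s\}$, on which $s\hat\beta_j=s\xi_j-b_s$. We allow $b_s=+\infty$. With $\varphi$ the standard normal density,
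$$Q_j=\sum_{s=\pm1}\mathbb E\varphi(b_s).$$

Let $\rho=(8L)^{-1/2}$. If $b\le x\le b+\rho$ and $|x|\le1/\rho$, then $\varphi(x)\le e^2\varphi(b)$. Hence
$$\mathbb P(0<|\hat\beta_j|\le\rho)\le e^2\rho\,Q_j+p^{-4}.$$

For a bound in the other direction we use Gaussian isoperimetry. For $d\le1$, the $d$-neighbourhood of a set of measure $a$ has measure at least $\Phi(\Phi^{-1}(a)+d)\ge a+da(1-a)/2$. Apply this to $\Omega\cap\{\hat\beta_j=0\}$ with $d=\rho/\sqrt K$. As $\hat\beta_j$ is $\sqrt K$-Lipschitz on $\Omega$,
$$\mathbb P(0<|\hat\beta_j|\le\rho)\ge\frac{\rho\,\pi_j(1-\pi_j)}{2\sqrt K}-2p^{-4}.$$
Comparing the last two displays gives
$$\sum_j\omega_j^2Q_j\ge cU_\omega-C.\tag{C.1}$$

**Step 2: few inactive variables are near the threshold.** Let
$$D=\#\{j\notin\hat S:|g_j|>\lambda-\eta\},\qquad d=K\eta.$$
For small $c_0$ we have $d\sqrt L\le1$. Recall the sets $E_{j,s}$ from Lemma A.2. By (F3), $y\in E_{j,s}$ implies $y+dsx_j\in E_{j,s}$. A change of measure then gives
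$$\mathbb P(y\notin E_{j,s},\ y+dsx_j\in E_{j,s})=\mathbb E\big[1_{E_{j,s}}(y)(e^{ds\xi_j-d^2/2}-1)\big]\le d\,\mathbb E[1_{E_{j,s}}(y)We^{dW}].$$
Also $\mathbb P(y+dsx_j\notin\Omega)\le e^{d^2/2}p^{-2}$. By Lemma A.3 and summation over $(j,s)$,
$$\mathbb ED\lesssim\eta m\sqrt L+1/p.\tag{C.2}$$

It follows that $\eta\le\lambda$. Otherwise $D=p-|\hat S|$, so $U_\omega\le\mathbb ED$. This contradicts (C.2) when $c_0$ is small and $C_0$ is large.

**Step 3: the test field.** Let $\zeta$ be the $(3m+1)$-th largest of the $|g_j|$, with $\zeta=0$ if $p\le3m$. Define
$$w_j=\eta^{-1}\operatorname{sgn}(g_j)\big(|g_j|-\max(\lambda-\eta,\zeta)\big)_+,\qquad\phi=XD_\omega w.$$
The vector $w$ has at most $3m$ nonzero entries. Each entry lies in $[-1,1]$ and is $2/\eta$-Lipschitz in $y$. Its gradient vanishes almost everywhere on its zero set. By (2.1) and (2.3),
$$\mathbb E(\delta\phi)^2\le\mathbb E\|\phi\|^2+\mathbb E\|J_\phi\|_F^2\le3Km+12Km/\eta^2.\tag{C.3}$$

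The field $\phi$ is a function of $r$. So (F3) gives $J_\phi x_j=0$ for $j\in\hat S$, and hence $\operatorname{tr}(J_fJ_\phi)=0$ almost everywhere on $\Omega$. Off $\Omega$, this trace contributes $O(p^{-3}/\eta)=O(1)$ in expectation.

On $\Omega$ we have $J_fx_j=\omega_jx_j$ for $j\in\hat S$. Therefore
$$\phi^\top J_f^\top Z=\sum_j\omega_j^2\xi_j\operatorname{sgn}\hat\beta_j+(J_f^\top Z)^\top XD_\omega(w-\operatorname{sgn}\hat\beta).$$
We claim that $\|XD_\omega(w-\operatorname{sgn}\hat\beta)\|^2\le4KD$ on $\Omega$.

- If $D\le2m$, then $\zeta\le\lambda-\eta$. So $w-\operatorname{sgn}\hat\beta$ has at most $D$ nonzero entries, each bounded by 1.
- If $D>2m$, the squared norm is at most $(\sqrt{3Km}+\sqrt{Km})^2\le4KD$.

Lemma 2.1, together with (A.2), (C.1) and (C.2), now gives
$$\operatorname{Cov}(\operatorname{div}f,\delta\phi)\ge cU_\omega-CmL^{3/4}\sqrt\eta-C\sqrt L\ge cU_\omega/2,$$
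provided $c_0$ is small and $C_0$ is large. By Cauchy–Schwarz and (C.3),
$$\operatorname{Var}(\operatorname{div}f)\gtrsim U_\omega^2\eta^2/m\asymp mL^{-3}(U_\omega/m)^6.$$
The theorem follows from (A.1). ∎

## Appendix D. Proofs of Corollary 3.4 and Remark 3.1

*Proof of Corollary 3.4.* Constants here depend on $K$ and $A$, and we may assume that $p$ is large. We first check that in both cases Assumption 3.1 holds with $m\asymp p$, and that $\sum_j(1-\pi_j)\gtrsim p$.

In case (b), the bounds on $\lambda$ force $m\asymp p$. If $|\hat S|>m$, then
$$(m+1)\lambda^2\le K\|r\|^2\le K\|y\|^2,$$
which forces $\|Z\|>2\sqrt p$. This has probability at most $e^{-p/2}\le p^{-4}$. Since $m\le p/2$, the bound on $\sum_j(1-\pi_j)$ follows.

In case (a), take $m=p$ and scale to $\sigma=1$. From $X^\top X(\hat\beta-\beta)=X^\top Z-g$ we get $\mathbb E\|\hat\beta-\beta\|^2\lesssim p$. So $\mathbb E\hat\beta_j^2\lesssim1$ for at least $p/(2A)$ indices $j$.

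Fix such an index, and consider the line through $y$ parallel to $x_j$. By (F3), the set $\{\hat\beta_j=0\}$ on this line is an interval at distance $|\hat\beta_j(y)|$ from $y$. Its length is at least $2\lambda$, because $g_j$ is 1-Lipschitz. With probability at least $1/2$, the interval meets $\{|\xi_j|\le C\}$. Conditioning on the line gives $1-\pi_j\gtrsim1$.

Finally, in both cases scale to $\sigma=1$. Apply Lemma A.3 with $s=1$ and $\eta=3\lambda$, and put $d=3K\lambda$. A change of measure and Cauchy–Schwarz give
$$1-\pi_j\le e^{d^2/2}\big(\sqrt{\pi_j}+p^{-2}\big)+p^{-4}.$$
So $\pi_j\gtrsim1$ for every $j$, and therefore $U\gtrsim p$. Corollary 3.3 completes the proof. ∎

*Proof of Remark 3.1.* Scale to $\sigma=1$ and put $f=\hat\mu-\mathbb E\hat\mu$, so that $N=|\hat S|=Z^\top f-\delta f$. For $q\ge2$ we use two dimension-free inequalities, in which $\|\cdot\|_q$ is the $L_q$ norm:
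$$\|\delta f\|_q\le C_q\big\|\,\|f\|+\|J_f\|_F\big\|_q,\qquad\|G-\mathbb EG\|_q\le C_q\big\|\,\|\nabla G\|\,\big\|_q.$$
The first is Meyer's inequality [11, Section 1.5]. The second is Pisier's inequality [12], which we apply to $G=Z^\top f$, with $\nabla G=f+P_{\hat S}Z$.

We have $\|J_f\|_F^2=N$. The Poincaré inequality and Gaussian concentration give $\|\,\|f\|\,\|_q\le\sqrt{\mathbb EN}+C_q$. Lemma A.1 gives $\|P_{\hat S}Z\|^2\le\Xi N$ with $\|\Xi\|_q\le C_qL$. Hence
$$\|N-\mathbb EN\|_q\le C_q\big(1+\sqrt{L\|N\|_q}\big).$$
As $\mathbb EN\le m$, it follows that $\|N-\mathbb EN\|_q\le C_q\sqrt{L(m+L)}$. Apply Markov's inequality at level $\gamma m$ with a fixed $q>8/\gamma$. ∎

## Appendix E. Proof of Proposition 3.7

Let $q$ be even, and let $e_0,\dots,e_q$ be the standard basis of $\mathbb R^{q+1}$. For signs $a_1,\dots,a_q$, put
$$x_j=e_j\quad(1\le j\le q),\qquad x_0=\sqrt{1-\rho^2}\,e_0+\frac{\rho}{\sqrt q}\sum_{j=1}^qa_je_j.$$
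The eigenvalues of $X^\top X$ are $1$ and $1\pm\rho$. Let $\operatorname{clip}$ be the projection on $[-1,1]$, and let $\operatorname{soft}(x)=x-\operatorname{clip}(x)$.

Take $\mu_j=1$ for $j\ge1$, and let $T=\{j\ge1:a_j=1\}$. The signs and $\mu_0$ are chosen as follows.

- For (i), take all $a_j=1$ and $\sqrt{1-\rho^2}\,\mu_0=-\rho\sqrt q\,\mathbb E\operatorname{clip}(1+Z_1)$.
- For (ii), take $\sum_ja_j=0$ and $\mu_0=0$.

Given the value $b$ of coefficient $0$, the other optimal coefficients are $\operatorname{soft}(y_j-\rho a_jb/\sqrt q)$. So $\hat\beta_0$ solves $G(b)\in\partial|b|$, where
$$G(b)=\sqrt{1-\rho^2}\,y_0-(1-\rho^2)b+\frac\rho{\sqrt q}\sum_ja_j\operatorname{clip}\Big(y_j-\frac{\rho a_jb}{\sqrt q}\Big).$$
The slope of $G$ is at most $-(1-\rho^2)$. The variable $G(0)$ has bounded variance. It is centered at $\sigma=1$ in (i), and at every $\sigma$ in (ii). Thus $\hat\beta_0$ is tight.

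By the Glivenko–Cantelli theorem, $G(b)=G(0)-\kappa b+o_P(1)$ uniformly on compact sets, where $\kappa=1-\rho^2\,\mathbb P(|y_1|>1)$. Hence
$$\hat\beta_0=\operatorname{soft}(G(0))/\kappa+o_P(1).$$
In particular, $\pi_j\to\pi:=\mathbb P(|y_1|>1)$ uniformly over $j\ge1$, so $U\asymp p$.

Let $\psi$ be the density of $y_1$. Asymptotic equicontinuity of the empirical process gives
$$\frac{|\hat S\cap T|-\pi|T|}{\sqrt q}=\frac1{\sqrt q}\sum_{j\in T}\big(1_{\{|y_j|>1\}}-\pi\big)-\frac{|T|}q\,\rho\,\{\psi(1)-\psi(-1)\}\,\hat\beta_0+o_P(1).$$
By the central limit theorem, this converges to $\Gamma'-c_1\operatorname{soft}(\Gamma)$. Here $(\Gamma,\Gamma')$ is centered Gaussian with $\operatorname{Var}\Gamma>0$, and $c_1>0$ because $\psi(1)>\psi(-1)$.

Write $\Gamma'=c_2\Gamma+\Gamma''$ with $\Gamma''$ independent of $\Gamma$. If the limit were Gaussian, Cramér's decomposition theorem would make the non-constant variable $c_2\Gamma-c_1\operatorname{soft}(\Gamma)$ Gaussian. But its law has an atom if $c_2\in\{0,c_1\}$. Otherwise its density jumps at the point $c_2$. So the limit is not Gaussian.

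In (i), $|\hat S|$ and $|\hat S\cap T|$ differ by at most one, which completes the proof. ∎
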